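\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{fact}{Fact}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\tth}{\tilde{\theta}_n}

\title{Kolmogorov's Uniform Limit Theorem for Random Projections\\ of Strongly Mixing Stationary Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We project $n$ consecutive terms of a strictly stationary real sequence on a direction that is drawn uniformly from the unit sphere and then held fixed. With no assumption on moments or tails, we show that the mean Kolmogorov distance from the law of the projection to the infinitely divisible laws is at most $C\delta_n\log^2(2/\delta_n)$. Here $C$ is absolute, $\delta_n=\min_{m\le n}\max\{m/n,\sqrt{\alpha(m)}\}$, and $\alpha(m)$ are the strong mixing coefficients. Thus Kolmogorov's uniform limit theorem, which for equal weights fails already under $1$-dependence, holds in typical directions for every strongly mixing stationary sequence. For $m$-dependent and for exponentially mixing sequences the bound is optimal up to logarithms. If the fourth moment is finite, the approximating law can be taken normal, with $C$ depending on the kurtosis.
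\end{abstract}

\section{Introduction}

Consider real random variables $X_1,X_2,\dots$ and, for a unit vector $\theta\in\mathbb{S}^{n-1}$, the projection
$$S_n(\theta)=\theta_1X_1+\cdots+\theta_nX_n .$$
Write $F_\theta$ for its law. We are interested in $F_\theta$ for a typical direction, that is, for a realization of a vector $\tth$ which is uniform on $\mathbb{S}^{n-1}$ and independent of the $X_k$.

When second moments exist, the approximate normality of $F_\theta$ goes back to Sudakov \cite{Su} and Diaconis and Freedman \cite{DF}. Klartag and Sodin \cite{KS} found that for independent standardized variables with bounded fourth moments the error is of order $1/n$, rather than the Berry--Esseen order $n^{-1/2}$. Up to logarithms, this rate was extended by Bobkov \emph{et al.} \cite{BCG1,BCG2} to symmetric isotropic vectors under a second order correlation condition, and by Dedecker \emph{et al.} \cite{DMP} to martingale differences with controlled conditional moments. Klartag \cite{Kl} recently obtained $1/n$ for isotropic log-concave vectors. Below the second moment, Vishakha \cite{Vi} showed that $S_n(\tth)=o(n^{1/p-1/2})$ in $L^p$, whatever the dependence, if the $X_k$ are mean dominated by a variable in $L^p$, $0<p<2$. That result bounds the size of a projection of dependent heavy-tailed data. Here we ask for its distribution.

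Without moments, the normal laws must be replaced by the infinitely divisible laws. Kolmogorov's first uniform limit theorem \cite{Ko} says that a sum of $n$ i.i.d.\ variables is within $Cn^{-1/5}$ of an infinitely divisible law, whatever their common distribution. The exact order, $n^{-2/3}$, is due to Arak \cite{Ar,AZ}. The theorem does not survive even the mildest dependence. If the $\eta_k$ are independent symmetric signs and $X_k=\eta_k-\eta_{k+1}$, then $X_1+\cdots+X_n=\eta_1-\eta_{n+1}$ has a fixed, bounded, nondegenerate law. This law is at positive distance from the weakly closed class of infinitely divisible laws. The known stable and compound Poisson approximations for dependent sums use further structure, such as regularly varying tails \cite{DH,BJMW} or summands that are rarely nonzero (see the survey \cite{CN}).

We prove that a random direction restores the uniform limit theorem for all strongly mixing stationary sequences. The error depends only on $n$ and the mixing coefficients. Under exponential mixing it is $O(n^{-1}\log^3 n)$. So, up to logarithms, the Klartag--Sodin rate requires neither moments nor independence, orthogonality or a martingale structure. We know of no earlier result of this kind for dependent sequences.

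The proof starts from an expansion of the characteristic function in the manner of Tikhomirov \cite{Ti} and Heinrich \cite{He}. This produces a \emph{signed} L\'evy measure, and the main task is to make it positive. As in \cite{DH}, the jumps come from clusters of large values. Since no tail assumption singles out a threshold, we form the clusters by comparing neighboring blocks with one another. The resulting error is too large term by term, but it cancels because the direction is random.

Section \ref{S2} fixes the notation. The results are stated in Section \ref{S3} and proved in Section \ref{S4}. Three auxiliary facts are proved in the Appendix.

\section{Notations and Facts}\label{S2}

Subscripts in $P_X$, $E_X$, $E_{\tth}$, $E_\xi$ indicate the variables that are integrated. We write $A\ll B$ if $A\le cB$ with an absolute constant $c$, and $|\cdot|$ for the Euclidean norm. For finite measures on $\mathbb{R}$, possibly signed, put $\widehat G(t)=\int e^{itx}dG(x)$ and $\rho(G_1,G_2)=\sup_x|(G_1-G_2)(-\infty,x]|$. Define
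$$\Delta_n(\theta)=\inf\{\rho(F_\theta,D): D \text{ is an infinitely divisible law}\},$$
and let $\Delta_n^{\mathcal N}(\theta)$ be the same infimum over normal laws, point masses included. Both are infima of a Borel function over a Borel set of laws, so they are Lebesgue measurable. Neither changes when $S_n(\theta)$ is shifted or multiplied by a positive number. We may therefore replace $\tth$ by a standard normal vector $\xi\in\mathbb{R}^n$, since $\xi/|\xi|$ is uniform on the sphere.

For a strictly stationary sequence $X=(X_k)_{k\in\mathbb{Z}}$, let
$$\alpha(m)=\sup\{|P(A\cap B)-P(A)P(B)|: A\in\sigma(X_k,\,k\le0),\ B\in\sigma(X_k,\,k\ge m)\}.$$
The sequence is strongly mixing if $\alpha(m)\to0$; see \cite{Br}. If $f$ and $g$ take values in $[0,1]$ and are measurable for these two $\sigma$-fields, then integration over level sets gives
\begin{equation}\label{cov}
|\operatorname{Cov}(f,g)|\le\alpha(m).
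\end{equation}
Throughout, $X'$ is an independent copy of $X$. For the sequence of pairs $(X_k,X_k')$, inequality \eqref{cov} holds with $2\alpha(m)$, as one sees by decoupling one copy at a time.

Let $\mathcal W$ be the Wiener algebra of $[-2,2]$. It consists of the restrictions $f$ to $[-2,2]$ of Fourier transforms of finite complex measures, with the norm
$$\|f\|=\inf\{|\mu|(\mathbb{R}):\widehat\mu=f \text{ on } [-2,2]\}.$$
This is a commutative Banach algebra under pointwise multiplication. It contains the function $t$, and characteristic functions have norm $1$. Taylor's formula in the real variable $y$, with integral remainder, gives
\begin{equation}\label{taylor}
\Big\|e^{ity}-\sum_{l<k}\frac{(ity)^l}{l!}\Big\|\ll|y|^k,\qquad k=1,2,3,4 .
\end{equation}
Fix a smooth even function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $H$ be the signed measure with $\widehat H=\chi$. If $f=\widehat\mu$ on $[-2,2]$, set
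$$|f|_*=\sup_x|(\mu*H)(-\infty,x]| .$$
This seminorm does not depend on the choice of $\mu$, and
\begin{equation}\label{star}
|fg|_*\le\|f\|\,|g|_*,\qquad |f|_*\ll\|f\|,\qquad |\widehat G_1-\widehat G_2|_*\ll\rho(G_1,G_2).
\end{equation}
For an element $f$ depending on $\xi$ we write $\|f\|_4=(E_\xi\|f\|^4)^{1/4}$. If $f$ also depends on $X$, then $\|E_Xf\|_4\le E_X\|f\|_4$ by Minkowski's inequality.

\section{Main Results}\label{S3}

For a strictly stationary real sequence $X$, define
$$\delta_n=\min_{1\le m\le n}\max\Big\{\frac mn,\sqrt{\alpha(m)}\Big\}\in[1/n,1].$$
Our main theorem makes no assumption on the law of $X_1$.

\begin{theorem}\label{T1}
There is an absolute constant $C$ such that, for every strictly stationary real sequence and every $n\ge2$,
$$E_{\tth}\Delta_n(\tth)\le C\,\delta_n\log^2(2/\delta_n).$$
\end{theorem}

\begin{corollary}\label{C1}
Let $X$ be strictly stationary.
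\begin{itemize}
\item[(i)] If $X$ is strongly mixing, then $E_{\tth}\Delta_n(\tth)\to0$. The convergence is uniform over all $X$ whose mixing coefficients are bounded by a given sequence tending to $0$.
\item[(ii)] If $\alpha(m)\le Ke^{-bm}$ for all $m$, where $b>0$, then $E_{\tth}\Delta_n(\tth)\le C(K,b)\,n^{-1}\log^3n$.
\item[(iii)] If $\alpha(m)\le Km^{-b}$ for all $m$, where $b>0$, then $E_{\tth}\Delta_n(\tth)\le C(K,b)\,n^{-b/(b+2)}\log^2n$.
\end{itemize}
\end{corollary}

\begin{remark}
Part \textup{(ii)} covers every measurable real function of a stationary geometrically ergodic Markov chain. In part \textup{(i)}, ergodicity cannot replace mixing: if $X_k=(-1)^k\eta$ with a symmetric sign $\eta$, then almost every $F_\theta$ is a symmetric two-point law. The approximating law is explicit; see \eqref{D}.
\end{remark}

With four moments, the same proof gives a theorem of Klartag--Sodin type for mixing sequences.

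\begin{theorem}\label{T2}
Let $X$ be strictly stationary with $EX_1^4<\infty$ and $\operatorname{Var}X_1>0$. Put $\kappa=E(X_1-EX_1)^4/(\operatorname{Var}X_1)^2$. Then, for every $n\ge2$,
$$E_{\tth}\Delta^{\mathcal N}_n(\tth)\le C(\kappa)\,\delta_n\log^2(2/\delta_n).$$
\end{theorem}

In the opposite direction, correlations keep a typical projection away from all infinitely divisible laws.

\begin{theorem}\label{T3}
Let $(X_1,\dots,X_n)$ be any random vector which has the same law as its negative and satisfies $\sum_{k}X_k^2=n$ almost surely. Then, with an absolute constant $c>0$,
$$E_{\tth}\Delta_n(\tth)\ge\frac{c}{n^2}\sum_{k,l=1}^n(EX_kX_l)^2\ge\frac cn .$$
\end{theorem}

\begin{corollary}\label{C2}
Let $n\ge2$ and $1\le m\le n$. With the supremum taken over all strictly stationary sequences with $\alpha(m)=0$,
$$\frac mn\ll\sup_X E_{\tth}\Delta_n(\tth)\ll\frac mn\log^2\frac{2n}{m}.$$
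\end{corollary}

\begin{remark}
Hence the bounds of Theorem \ref{T1}, as a function of $\delta_n$, and of Corollary \ref{C1}\textup{(ii)} are optimal up to the logarithms. We do not determine whether the logarithms are needed, and we do not claim that the exponent in Corollary \ref{C1}\textup{(iii)} is optimal.
\end{remark}

\section{Proofs}\label{S4}

\begin{proof}[Proof of \textup{Theorem \ref{T1}}]
\emph{Step 1: blocks, scale and centering.}
Put $m=\lfloor n\delta_n\rfloor$, $N=\lceil n/m\rceil$ and $\alpha=\alpha(m)$. The integer $m$ is at least as large as a minimizer in the definition of $\delta_n$. So $m\ge1$, $\alpha\le\delta_n^2$ and $1/\delta_n\le N\le3/\delta_n$. Let
$$\eps=\frac{400\log N}{N}.$$
It suffices to prove $E_{\tth}\Delta_n(\tth)\ll N\eps^2$ for $N$ larger than an absolute constant, because $\Delta_n\le1$. In particular, we assume that $\eps<1$ and $\alpha\le9N^{-2}\le\eps^2$.

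Cut $(X_1,\dots,X_n)$ into consecutive blocks $B_1,\dots,B_N$, all of length $m$ except possibly the last. Cut $X'$ and $\xi$ into blocks $B_j'$ and $\xi_j$ in the same way. Until Step 7 we assume that $P(B_1\ne B_1')>\eps$. By continuity, we can then multiply $X$ by a positive constant so that
\begin{equation}\label{scale}
E\min(1,|B_1-B_1'|^2)=\eps .
\end{equation}
The continuous function $v\mapsto E\min(1,|B_j-v|^2)$ tends to $1$ at infinity, and its average over $v=B_j'$ is at most $\eps$. Hence it has a minimizer $v_j$. Define
$$Z_j=B_j-v_j,\qquad r_j=\min(1,|Z_j|),\qquad Y_j=\langle\xi_j,Z_j\rangle,\qquad \bar Y_j=\frac{Y_j}{\max(1,|Z_j|)},$$
and let these variables be $0$ for $j\notin\{1,\dots,N\}$. Then
\begin{equation}\label{center}
Er_j^2\le\eps,\qquad EZ_jI(|Z_j|\le1)=0,\qquad Er_j^2\ge\eps/4\quad(1\le j<N).
\end{equation}
The second relation holds because $v_j$ also minimizes the majorant $v\mapsto E|B_j-v|^2I(|Z_j|\le1)+P(|Z_j|>1)$. The third follows from \eqref{scale} and the triangle inequality. Put
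$$q_j=r_jr_{j-2}+r_{j+1}r_{j-1},\qquad p_j=r_{j-2}+r_{j-1}+r_j .$$
By \eqref{cov} and \eqref{center},
\begin{equation}\label{pq}
Eq_j^2\ll\eps^2,\qquad Ep_j^2\ll\eps .
\end{equation}

Let $F$ be the law of $Y_1+\dots+Y_N$ for fixed $\xi$. It is an affine image of $F_{\xi/|\xi|}$. Our goal is an infinitely divisible law $D$, depending on $\xi$, with $E_\xi\rho(F,D)\ll N\eps^2$.

Let $z_j=e^{itY_j}-1\in\mathcal W$. For fixed $X$, the $Y_j$ are independent centered normal variables, and $\bar Y_j$ has variance $r_j^2$. We claim that
\begin{equation}\label{z}
\|z_j\|_4\ll r_j,\qquad \|z_j-it\bar Y_j\|_4\ll r_j^2,\qquad \|E_\xi z_j\|\ll r_j^2,\qquad \|E_Xz_j\|_4\ll\eps .
\end{equation}
The first three bounds follow from \eqref{taylor} if $|Z_j|\le1$, and are trivial otherwise, since then $r_j=1$. The fourth follows from the second, because \eqref{center} gives $E_X\bar Y_j=E_X\bar Y_jI(|Z_j|>1)$ and $P(|Z_j|>1)\le\eps$.

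\medskip\noindent\emph{Step 2: a recursion for the characteristic function.}
Let $\Phi_j=\exp(it\sum_{k\le j}Y_k)$ and $\varphi_j=E_X\Phi_j$, so that $\varphi_0=1$ and $\varphi_N=\widehat F$. Iterating $\Phi_k=\Phi_{k-1}+z_k\Phi_{k-1}$ yields
$$\Phi_j-\Phi_{j-1}=\sum_{l=0}^{2}z_j\cdots z_{j-l}\,\Phi_{j-l-2}+z_jz_{j-1}z_{j-2}z_{j-3}\,\Phi_{j-4}.$$
The last term has $\|\cdot\|_4$ norm $\ll r_jr_{j-1}r_{j-2}r_{j-3}\le q_{j-1}^2$. In the $l$th term, $z_j\cdots z_{j-l}$ is a signed sum of at most eight exponentials $e^{itV}$, and a whole block separates the variables in $V$ from those in $\Phi_{j-l-2}$. Apply Fact \ref{F1} with $L=\lceil2\log_2N\rceil$. For every $\xi$, it shows that the $E_X$-expectation of this term factorizes up to an error $\ll N^{-2}\log N\le\eps^2$ in $|\cdot|_*$. With $w_{j,l}=E_X(z_j\cdots z_{j-l})$, we obtain
$$\varphi_j-\varphi_{j-1}=\sum_{l=0}^2w_{j,l}\,\varphi_{j-l-2}+d_j,\qquad E_\xi|d_j|_*^2\ll\eps^4 .$$
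By \eqref{z} and \eqref{center}, $\|w_{j,l}\|_4\ll\eps$. Therefore $E_\xi|\varphi_j-\varphi_{j-1}|_*^2\ll\eps^2$ for all $j$. Using this bound, \eqref{star} and the Cauchy--Schwarz inequality, we can replace each $\varphi_{j-l-2}$ by $\varphi_{j-1}$. Thus $w_j=w_{j,0}+w_{j,1}+w_{j,2}$ satisfies
\begin{equation}\label{rec}
E_\xi|\varphi_j-(1+w_j)\varphi_{j-1}|_*\ll\eps^2,\qquad\|w_j\|_4\ll\eps .
\end{equation}

\medskip\noindent\emph{Step 3: clusters.}
Link the indices $j-1$ and $j$ when the indicator
$$a_j=I(r_{j-1}>r_{j-2}\text{ and }r_j>r_{j+1})$$
equals $1$. The links depend on $X$ only, and $a_j=0$ for $j\le1$ and for $j>N$. They have two properties:
\begin{equation}\label{links}
a_ja_{j-2}=0,\qquad (1-a_j)\,r_jr_{j-1}\le q_j .
\end{equation}
By the first, the links split $\{1,\dots,N\}$ into intervals of length at most three, which we call clusters. An index $j$ ends its cluster exactly when $a_{j+1}=0$. Let $V_j$, $\bar V_j$ and $s_j^2$ be the sums of $Y_k$, $\bar Y_k$ and $r_k^2$ over the indices $k\le j$ in the cluster of $j$. Put
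$$u_j=e^{itV_j}-1,\qquad\tau_j=\min(1,\eps/s_j^2),$$
with $u_0=0$, and with $\tau_j=1$ if $s_j=0$. The fraction $\tau_j$ of the jumps $V_j$ will be traded for a Gaussian component.

Since $V_j=Y_j+a_jY_{j-1}+a_ja_{j-1}Y_{j-2}$, we have
$$u_j-a_ju_{j-1}=z_j\big(1+a_jz_{j-1}+a_ja_{j-1}(1+z_{j-1})z_{j-2}\big).$$
Consequently,
\begin{equation}\label{id}
z_j+z_jz_{j-1}+z_jz_{j-1}z_{j-2}=(1-a_{j+1})(1-\tau_j)u_j+(a_{j+1}u_j-a_ju_{j-1})+g_j,
\end{equation}
where
$$g_j=(1-a_{j+1})\tau_ju_j+(1-a_j)z_jz_{j-1}-a_ja_{j-1}z_jz_{j-2}+(1-a_ja_{j-1})z_jz_{j-1}z_{j-2}.$$
We separate a linear and a quadratic part by writing $g_j=it(1-a_{j+1})\tau_j\bar V_j-t^2b_j+g_j'$, where
$$b_j=\tfrac12(1-a_{j+1})\tau_j\bar V_j^2+(1-a_j)\bar Y_j\bar Y_{j-1}-a_ja_{j-1}\bar Y_j\bar Y_{j-2}.$$
For fixed $X$, the terms of $g_j'$ are estimated as follows.
\begin{itemize}
\item The element $u_j-it\bar V_j+\frac12t^2\bar V_j^2$ has $\|\cdot\|_4$ norm $\ll s_j^3$, and its $E_\xi$-mean has norm $\ll s_j^4$. This is trivial if $s_j\ge1$. If $s_j<1$, then $V_j=\bar V_j$ is centered normal with variance $s_j^2$, and we use \eqref{taylor} and $E_\xi V_j^3=0$. Also, $\tau_js_j^2\le\eps$ and $s_j\le p_j$.
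\item For $k\ne j$, by \eqref{z} and independence, $z_jz_k+t^2\bar Y_j\bar Y_k$ has $\|\cdot\|_4$ norm $\ll r_jr_k(r_j+r_k)$, and its mean has norm $\ll(r_jr_k)^2$. Whenever such a term is present in $g_j'$, we have $r_jr_k\le q_j$ by \eqref{links} and the definition of $q_j$.
\item The product $z_jz_{j-1}z_{j-2}$ has $\|\cdot\|_4$ norm $\ll q_jp_j$, and its mean has norm $\ll q_j^2$.
\end{itemize}
Altogether,
\begin{equation}\label{g}
\|g_j'\|_4\ll q_jp_j+\eps p_j,\qquad\|E_\xi g_j'\|\ll q_j^2+\eps p_j^2 .
\end{equation}
Taking $E_X$ in \eqref{id} gives
\begin{equation}\label{w}
w_j=\ell_j+it\beta_j-t^2\sigma_j+e_j+c_j-c_{j-1}.
\end{equation}
Here $\beta_j=E_X(1-a_{j+1})\tau_j\bar V_j$, $\sigma_j=E_Xb_j$, $e_j=E_Xg_j'$, $c_j=E_Xa_{j+1}u_j$, and
$$\ell_j(t)=E_X(1-a_{j+1})(1-\tau_j)(e^{itV_j}-1).$$
The function $\ell_j$ is defined for all real $t$ and is the exponent of a compound Poisson law. Note that $c_0=c_N=0$. By \eqref{pq}, \eqref{g} and the bound $\|u_j\|_4\ll p_j$,
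\begin{equation}\label{e}
\|e_j\|_4\ll\eps^{3/2},\qquad\|E_\xi e_j\|\ll\eps^2,\qquad\|c_j\|_4\ll\eps^{1/2}.
\end{equation}
The triple $(\ell_j,\sigma_j,e_j)$ depends only on $\xi_{j-2},\xi_{j-1},\xi_j$. So these triples are independent as $j$ runs through a residue class modulo $3$. Applying Fact \ref{F2} to each class, and using $N\eps\ge1$, we get
\begin{equation}\label{esum}
E_\xi\Big|\sum_{j}e_j\Big|_*\ll N\eps^2+N^{1/2}\eps^{3/2}\ll N\eps^2 .
\end{equation}

\medskip\noindent\emph{Step 4: the Gaussian component.}
The sum $\sigma=\sum_j\sigma_j$ may be negative. We show that its negative part $\sigma^-$ is negligible. Put $\nu_j=E\min(r_j^2,\eps)$ and $M=E_\xi\sigma$. We have
$$E_\xi\sigma_j=\tfrac12E_X(1-a_{j+1})\tau_js_j^2=\tfrac12E_X(1-a_{j+1})\min(s_j^2,\eps)\ge0 .$$
Since a cluster has at most three elements, $\frac16\sum_j\nu_j\le M\le N\eps$. The Cauchy--Schwarz inequality gives
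$$(Er_j)^2\le\nu_j\,E\max(1,r_j^2/\eps)\le2\nu_j,$$
so $Er_jr_{j-2}\le\nu_j+\nu_{j-2}+\alpha$ by \eqref{cov}. Together with \eqref{links}, this shows that
$$(E_\xi\sigma_j^2)^{1/2}\ll E\tau_js_j^2+Eq_j\ll\nu_{j-2}+\nu_{j-1}+\nu_j+\nu_{j+1}+\alpha .$$
Using $\nu_j\le\eps$ and independence within the residue classes, we find
\begin{equation}\label{var}
\operatorname{Var}_\xi\sigma\ll\sum_jE_\xi\sigma_j^2\ll\eps M+\eps^2 .
\end{equation}
If $M\le\eps$, use $\sigma^-\le|\sigma-M|$. If $M>\eps$, use $\sigma^-\le(\sigma-M)^2/M$. In both cases,
\begin{equation}\label{neg}
E_\xi\sigma^-\ll\eps .
\end{equation}
We now define the infinitely divisible law $D$ by
\begin{equation}\label{D}
\widehat D(t)=\exp\Big(\sum_{j=1}^N\big(\ell_j(t)+it\beta_j\big)-\sigma^+t^2\Big),\qquad t\in\mathbb{R}.
\end{equation}

\medskip\noindent\emph{Step 5: low frequencies.}
Let $\mathcal G$ be the set of $\xi$ for which $\sum_j\|e_j\|\le1$ and, for all $j$,
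$$\|w_j\|\le1,\qquad\|c_j\|\le1,\qquad\sum_{k>j}\sigma_k\ge-1 .$$
For the last condition, recall that $E_\xi\sigma_k\ge0$, and use \eqref{var} with Kolmogorov's maximal inequality in each residue class. For the other conditions, use the fourth moments in \eqref{rec} and \eqref{e}. The result is
\begin{equation}\label{bad}
P_\xi(\mathcal G^c)\ll(N\eps^{3/2})^4+N\eps^4+N\eps^2+\eps M+\eps^2\ll N\eps^2 .
\end{equation}
Put $Q_j=\exp(\sum_{k>j}w_k)$, with $Q_N=1$. On $\mathcal G$, formula \eqref{w} writes $\sum_{k>j}w_k$ as the exponent of an infinitely divisible law plus an element of norm at most $\|t^2\|+2$. Hence $\|Q_j\|\ll1$ on $\mathcal G$. From
$$\widehat F-Q_0=\sum_{j=1}^N(\varphi_j-e^{w_j}\varphi_{j-1})Q_j$$
we deduce that, on $\mathcal G$,
$$|\widehat F-Q_0|_*\ll\sum_{j=1}^N\Big(|\varphi_j-(1+w_j)\varphi_{j-1}|_*+\|w_j\|^2\Big).$$
Moreover, $Q_0=\widehat De^{f}$ with $f=\sum_je_j+\sigma^-t^2$, and $\|f\|\ll1$ on $\mathcal G$. There \eqref{star} gives $|Q_0-\widehat D|_*\le e^{\|f\|}|f|_*\ll|f|_*$. Off $\mathcal G$ we use $|\widehat F-\widehat D|_*\ll1$. By \eqref{rec}, \eqref{esum}, \eqref{neg} and \eqref{bad},
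\begin{equation}\label{low}
E_\xi|\widehat F-\widehat D|_*\ll N\eps^2 .
\end{equation}

\medskip\noindent\emph{Step 6: high frequencies.}
We claim that
\begin{equation}\label{high}
E_\xi|\widehat F(t)|+E_\xi|\widehat D(t)|\ll1/N\qquad\text{for all }t\ge1 .
\end{equation}
For $F$ we use a standard identity of this subject (cf.\ \cite{DF,BCG1}):
$$E_\xi|\widehat F(t)|^2=E\exp\Big(-\frac{t^2}{2}\sum_{j}|B_j-B_j'|^2\Big).$$
Let $\pi_k=E\prod_{l=1}^k\exp(-\frac12|B_{2l-1}-B_{2l-1}'|^2)$. By \eqref{scale}, each factor with $2l-1<N$ has mean at most $1-\eps/3$. So \eqref{cov}, applied to $(X,X')$, gives $\pi_k\le(1-\eps/3)\pi_{k-1}+2\alpha$. For $k=\lfloor N/4\rfloor$ it follows that
$$\pi_k\le e^{-k\eps/3}+6\alpha/\eps\ll1/N .$$
One more application of \eqref{cov}, with stationarity, gives $E_\xi|\widehat F(t)|^2\le\pi_{2k}\le\pi_k^2+2\alpha\ll N^{-2}$.

For $D$, put $\lambda_j=-\operatorname{Re}\ell_j(t)\in[0,2]$, so that $|\widehat D(t)|\le\exp(-\sigma^+-\sum_j\lambda_j)$. For fixed $X$, the variance of $V_j$ is at least $s_j^2$, and $s_j^2\le3$. Hence $E_\xi(1-\cos tV_j)\ge1-e^{-s_j^2/2}\ge s_j^2/4$. By \eqref{center},
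$$M+\sum_jE_\xi\lambda_j\ge\frac14\sum_jE(1-a_{j+1})s_j^2=\frac14\sum_jEr_j^2\ge\frac{N\eps}{20}.$$
If $M\ge N\eps/40$, then \eqref{var} and Chebyshev's inequality give
$$E_\xi|\widehat D(t)|\le e^{-M/2}+P_\xi(\sigma<M/2)\ll1/N .$$
Otherwise, the sum of $E_\xi\lambda_j$ over some residue class modulo $3$ is at least $N\eps/120$. Since $e^{-x}\le1-x/3$ on $[0,2]$, independence gives $E_\xi|\widehat D(t)|\le e^{-N\eps/360}\le1/N$. This proves \eqref{high}.

Now $\rho(F,D)\le|\widehat F-\widehat D|_*+\rho(F,F*H)+\rho(D,D*H)$. By \eqref{low}, \eqref{high} and Fact \ref{F3} with $T=N$,
$$E_\xi\rho(F,D)\ll N\eps^2+N^{-1}\log N\ll N\eps^2 .$$

\medskip\noindent\emph{Step 7: the case $P(B_1\ne B_1')\le\eps$.}
Averaging over $v=B_j'$, we find $v_j$ with $P(B_j\ne v_j)\le\eps$. Define $Z_j$ and $Y_j$ as before, but take $r_j=I(Z_j\ne0)$, $\bar Y_j=0$ and $\tau_j=0$. Replace $\mathcal W$ by the algebra of Fourier transforms of finite measures on the whole line, with
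$$\|\widehat\mu\|=|\mu|(\mathbb{R}),\qquad|\widehat\mu|_*=\sup_x|\mu(-\infty,x]|,$$
and read expectations as mixtures of measures. Then \eqref{star}, \eqref{pq} and Fact \ref{F2} still hold, and \eqref{z} follows from $\|z_j\|\le2r_j=2r_j^2$. Steps 2, 3 and 5 apply with $\beta_j=\sigma_j=0$, so no power of $t$ occurs in them. They give \eqref{low}, which now reads $E_\xi\rho(F,D)\ll N\eps^2$.
\end{proof}

\begin{proof}[Proof of \textup{Corollary \ref{C1}}]
It is enough to consider large $n$. Bound $\delta_n$ by taking $m=\lceil\sqrt n\,\rceil$ in (i), $m=\lceil2b^{-1}\log n\rceil$ in (ii), and $m=\lceil n^{2/(b+2)}\rceil$ in (iii). In the last two cases use also $\log(2/\delta_n)\le\log 2n$.
\end{proof}

\begin{proof}[Proof of \textup{Theorem \ref{T2}}]
In this proof the implied constants may depend on $\kappa$, so we can assume that $8\kappa\eps<1$. The variable $\Theta=|B_1-B_1'|^2$ satisfies $E\Theta^2\le m^2E(X_1-X_1')^4\le2\kappa(E\Theta)^2$. By the Paley--Zygmund inequality, $P(\Theta\ge E\Theta/2)\ge1/(8\kappa)$. This excludes the case of Step 7. It also shows that, after the normalization \eqref{scale}, $E\Theta\le16\kappa\eps$ and hence $E\Theta^2\ll\eps^2$.

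Let $r_j'$ be the copy of $r_j$ built from $X'$. We have $r_j\le|B_j-B_j'|+r_j'$. The event $\{(r_j')^2\le2\eps\}$ is independent of $r_j$ and has probability at least $1/2$. Integrating over it gives $Er_j^4\ll\eps^2$.

Now repeat the proof of Theorem \ref{T1} with $\tau_j=1$ and $\nu_j=Er_j^2$. In \eqref{g}, the terms $\eps p_j$ and $\eps p_j^2$ become $p_j^3$ and $p_j^4$. Their means are $\ll\eps^{3/2}$ and $\ll\eps^2$, so \eqref{e} remains true. In Step 4 we have $M=\frac12\sum_j\nu_j$ and $(Er_j)^2\le\nu_j$, so \eqref{var} and \eqref{neg} remain true. The rest is unchanged. Since every $\ell_j$ vanishes, $D$ is normal.
\end{proof}

\begin{proof}[Proof of \textup{Theorem \ref{T3}}]
Write $X=(X_1,\dots,X_n)$, $\Gamma=(EX_kX_l)_{k,l}$ and $v=n^{-2}\operatorname{tr}\Gamma^2$. Since $\operatorname{tr}\Gamma=n$, we have $1/n\le v\le1$. For fixed $\xi$, let $F$ be the law of $\langle\xi,X\rangle/\sqrt n$. It is symmetric, so $\varphi=\widehat F$ is real. We have
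$$E_\xi\varphi(t)=e^{-t^2/2},\qquad E_\xi\varphi(t)^2=e^{-t^2}E\cosh\big(t^2\langle X,X'\rangle/n\big)\ge e^{-t^2}(1+t^4v/2).$$
By Jensen's inequality,
\begin{equation}\label{gap}
E_\xi\big(\varphi(t)^4-\varphi(2t)\big)\ge e^{-2t^2}t^4v .
\end{equation}
On the other hand, an infinitely divisible characteristic function $\psi$ satisfies $|\psi(t)|^4\le|\psi(2t)|$, by the L\'evy--Khintchine formula and the inequality $1-\cos2x\le4(1-\cos x)$.

Let $0<t_0\le1/4$. The variance $s^2=\langle\Gamma\xi,\xi\rangle/n$ of $F$ is a Gaussian quadratic form with mean $1$, and $E_\xi(s^2-1)^4\le60v^2$. Therefore $P_\xi(2t_0s>1)\ll t_0^8v^2$.

Fix $\xi$ with $2t_0s\le1$, and an infinitely divisible law $D$. Put $\psi=\widehat D$, and take any $d\in(0,1]$ with $d\ge\rho(F,D)$. For $|t|\le t_0$ we have $\varphi(2t)\ge1-2t^2s^2\ge1/2$. Integrate by parts on $[-A,A]$, where $A=d^{-1/2}/t_0$, and use Chebyshev's inequality outside this interval. This gives
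$$|\psi(2t)-\varphi(2t)|\ll d(1+At_0)+s^2/A^2\ll d^{1/2}.$$
If $|z|\le1$ and $x\ge1/2$, then $|z|-\operatorname{Re}z\le32|z-x|^2$; to see this, consider separately the cases $|z-x|\le1/4$ and $|z-x|>1/4$. Hence
\begin{equation}\label{psi}
|\psi(t)|^4-\operatorname{Re}\psi(2t)\le Cd,\qquad|t|\le t_0 .
\end{equation}
Let $h$ be the triangular probability density on $[-t_0,t_0]$. The total variation of its Fourier transform is an absolute constant, so $|\int h\,(\widehat G_1-\widehat G_2)\,dt|\ll\rho(G_1,G_2)$ for any laws $G_1,G_2$. Since $F$ is symmetric, the laws with characteristic functions $\varphi^4$ and $|\psi|^4$ are at distance at most $4d$. Thus \eqref{psi} implies
$$\int h(t)\big(\varphi(t)^4-\varphi(2t)\big)\,dt\le C'd .$$
Take the infimum over $D$ and $d$. For the remaining $\xi$, the integral is at most $2$. Taking $E_\xi$ and using \eqref{gap}, we obtain
$$t_0^4v\ll E_{\tth}\Delta_n(\tth)+t_0^8v^2 .$$
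Since $v\le1$, a sufficiently small absolute value of $t_0$ gives the theorem.
\end{proof}

\begin{proof}[Proof of \textup{Corollary \ref{C2}}]
If $\alpha(m)=0$, then $\delta_n\le m/n$. The upper bound follows because $x\log^2(2/x)\ll y\log^2(2/y)$ for $0<x\le y\le1$.

For the lower bound, take symmetric signs $\eta_k$ and uniform variables $U_k$, all independent. Let $J(k)$ be the index of the largest of $U_k,\dots,U_{k+m-1}$, and put $X_k=\eta_{J(k)}$. This sequence is stationary and symmetric, takes the values $\pm1$, and has $\alpha(m)=0$. For $|k-l|\le m/2$,
$$EX_kX_l=P\big(J(k)=J(l)\big)=\frac{m-|k-l|}{m+|k-l|}\ge\frac13 .$$
There are at least $nm/2$ such pairs in $\{1,\dots,n\}^2$, and Theorem \ref{T3} applies.
\end{proof}

\section{Appendix}

The three facts below are variants of classical tools. The first rests on the dyadic decomposition used in the Rademacher--Menshov inequality.

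\begin{fact}\label{F1}
Let $U,V$ be real random variables with laws $G_U,G_V$. Suppose that $|P(A\cap B)-P(A)P(B)|\le\alpha$ for all $A\in\sigma(U)$ and $B\in\sigma(V)$. Then the law $G$ of $U+V$ satisfies, for every integer $L\ge1$,
$$\rho(G,G_U*G_V)\le4\alpha(L+1)+2^{-L}.$$
\end{fact}

\begin{proof}
Fix $x$. Using an independent randomization at the atoms, write $U$ as the quantile transform of a variable $U_0$ that is uniform on $[0,1]$. Put $V_0=G_U(-\infty,x-V]$. Almost surely, $U+V\le x$ if and only if $U_0\le V_0$. Conditioning on the randomization shows that $|\operatorname{Cov}(f(U_0),g(V_0))|\le4\alpha$ whenever $f,g$ take values in $[-1,1]$.

Call a finite union $\bigcup_kA_k\times B_k$ diagonal if the $A_k$ are disjoint and the $B_k$ are disjoint. Take $f=\sum_k\eta_kI_{A_k}$ and $g=\sum_k\eta_kI_{B_k}$, and average over independent symmetric signs $\eta_k$. This shows that, on any diagonal set, the joint law of $(U_0,V_0)$ and the product of its marginals differ by at most $4\alpha$.

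Let $R$ be the union of the $2^L$ dyadic squares of side $2^{-L}$ along the main diagonal of $[0,1]^2$. Outside $R$, the triangle $\{u\le v\}$ is a disjoint union of $L$ diagonal sets, the $l$th of which consists of dyadic squares of side $2^{-l}$. The set $R$ is itself diagonal. Its product measure is $2^{-L}$, so its joint measure is at most $2^{-L}+4\alpha$. Adding these contributions proves the claim.
\end{proof}

\begin{fact}\label{F2}
If $f_1,\dots,f_k$ are independent random elements of $\mathcal W$ with $E\|f_j\|^2<\infty$, then
$$E\Big|\sum_j(f_j-Ef_j)\Big|_*\ll\Big(\sum_jE\|f_j\|^2\Big)^{1/2}.$$
The same holds for the norm and seminorm used in Step 7.
\end{fact}

\begin{proof}
The measure with Fourier transform $f_j\chi$ has total variation $\ll\|f_j\|$. By symmetrization, it is enough in both settings to show that, for fixed finite measures $\mu_j$ and independent symmetric signs $\eta_j$,
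$$E\sup_x\Big|\sum_j\eta_j\,\mu_j(-\infty,x]\Big|\le2\Big(\sum_j|\mu_j|(\mathbb{R})^2\Big)^{1/2}.$$
Each $\mu_j$ is a mixture of point masses with weights of modulus $|\mu_j|(\mathbb{R})$. By Jensen's inequality, we may assume that it is one such mass. After ordering the masses by position, the supremum is bounded by the maximum of the partial sums of a Rademacher series. Doob's inequality finishes the proof.
\end{proof}

\begin{fact}\label{F3}
For every probability measure $G$ on $\mathbb{R}$ and every $T\ge1$,
$$\rho(G,G*H)\ll\frac1T+\int_1^{2T}\frac{|\widehat G(t)|}{t}\,dt .$$
\end{fact}

\begin{proof}
Let $H_T$ have Fourier transform $\chi(t/T)$. The function $\chi(t/T)-\chi(t)$ vanishes unless $1\le|t|\le2T$. Fourier inversion therefore bounds $\rho(G*H_T,G*H)$ by the integral in the statement. Next, with $Q=\sup_xG[x,x+1/T]$,
$$\rho(G,G*H_T)\le Q\int(1+|y|)\,d|H|(y)\ll Q .$$
Finally, Esseen's concentration inequality \cite[Chapter 1]{Pe} states that $Q\ll T^{-1}\int_0^T|\widehat G(t)|\,dt$, and the last expression is at most $T^{-1}+\int_1^Tt^{-1}|\widehat G(t)|\,dt$.
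\end{proof}

\end{document}
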